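# How Steeply Must the Score Redescend? The Limits of Bayesian Shrinkage for Sparse Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

The horseshoe prior rests on the idea that a Bayes rule needs a redescending score function to suppress noise without overshrinking signals. This paper proves that idea for all priors, including dependent, hierarchical and improper ones, and finds the exact trade-off between risk and steepness of descent. With $s$ signals among $p$ normal means, the best Bayes rule with a monotone score has worst-case risk $(s/16)\log^2(p/s)$, whereas the minimax risk is $2s\log(p/s)$. Hence no estimator defined by a convex penalty is both admissible and rate-optimal. The horseshoe descends as gently as any asymptotically minimax posterior can. We also show that such optimality forces the weights of an i.i.d. normal scale mixture to behave like inclusion probabilities. Finally, we determine, up to constants, the trade-off between risk and the spectral gap of the posterior.

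*Keywords:* admissibility; convex penalties; horseshoe prior; Poincaré inequality; score function; sparsity.

## 1 Introduction

### 1.1 The problem

Let $y\sim N(\theta,I)$ be a vector of length $p$, and let at most $s$ entries of $\theta$ be non-zero. Write $\ell=\log(p/s)$. All limits are taken as $\ell\to\infty$, with $s$ fixed or growing, and $c,C$ denote positive universal constants.

A *prior* is any non-zero measure $\pi$ whose marginal density $m(y)$ is finite everywhere. It may depend on $p$ and $s$. Let $\hat\theta$ be the posterior mean and $\theta'$ a posterior draw, and define

$$R_2(\pi)=\sup_{\|\theta\|_0\le s}E_\theta\|\hat\theta-\theta\|^2,\qquad R_1(\pi)=\sup_{\|\theta\|_0\le s}E_\theta\|\theta'-\theta\|^2 .$$

Thus $R_2$ judges the estimator, and $R_1\ge R_2$ judges the whole posterior. The subscripts are explained in §1.4.

The amount of shrinkage is the negative score,

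$$\psi(y)=y-\hat\theta(y)=-\nabla\log m(y),\qquad \nabla\psi(y)=I-\operatorname{cov}(\theta\mid y).$$

We measure how steeply it can descend by

$$L(\pi)=\sup_y\lambda_{\max}\{\operatorname{cov}(\theta\mid y)\}.$$

This is also the Lipschitz constant of $\hat\theta$. The map $\psi$ is monotone exactly when $L(\pi)\le1$.

Carvalho, Polson and Scott (2010) argued that a prior whose score does not redescend must either undershrink noise or overshrink signals. This cannot be a fact about estimators in general. Soft thresholding shrinks by a monotone amount, and it attains the minimax risk $\{2+o(1)\}s\ell$. We show that it is a fact about Bayes rules. The results fall under two headings.

**Steepness of the score:** We find the smallest value of each risk subject to $L(\pi)\le L$, with the exact constant, for every $L\ge1$. To first order, a minimax mean requires $L\ge\ell/8$ and a minimax posterior requires $L\ge\ell/2$. The horseshoe attains the second threshold.

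**Separation of signals from noise:** We show that the horseshoe's resemblance to Bayesian model averaging is shared by every i.i.d. scale mixture with a minimax posterior. For arbitrary priors, we find how narrow the bottleneck between noise and signal must be.

### 1.2 The posterior variance function

What distinguishes a Bayes rule is that its slope cannot change abruptly. In one dimension the posterior is an exponential family $Q_z(d\xi)\propto e^{z\xi}\nu(d\xi)$, $z\in\mathbb R$. Let $\delta(z)$ be its mean and $v(z)=\delta'(z)$ its variance.

**Theorem 1.** *Every such family satisfies the following.*

*(a) If $v\le L$ on $\mathbb R$, then*

$$|v'(z)|\le 2v(z)\sqrt{L-v(z)} .\tag{1}$$

*Equality holds for all $z$ when $\nu$ has two support points, a distance $2\sqrt L$ apart.*

*(b) For every $z_0$, the function $z-\delta(z)$ falls by at least $2\sqrt{v(z_0)}-3$ over some interval.*

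*Proof.* See the appendix. □

By (a), the slope grows at most exponentially, at the rate of a two-point model. By (b), a score that falls steeply must also fall far.

### 1.3 Relationship with earlier results

The closest work can be grouped as follows.

1. Optimality of the horseshoe and related priors has been proved, with increasing precision, by van der Pas et al. (2014, 2016, 2017), Ghosh and Chakrabarti (2017), Song (2020) and Han (2026). Failure of the double-exponential prior was shown by Castillo et al. (2015) and Bhattacharya et al. (2016). These results concern specified families. Our lower bounds cover every prior.

2. Lower bounds for all estimators include those of Donoho et al. (1992) and Derumigny and Schmidt-Hieber (2023). Since they apply to soft thresholding, they cannot detect the loss found here.

3. Gribonval (2011) represents posterior means as penalized estimators. Celentano and Montanari (2022) and Tan et al. (2026) relate log-concavity of the marginal to the performance of convex penalties under a given signal distribution. We instead optimize worst-case risk over the prior.

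4. Datta and Ghosh (2013), McCullagh and Polson (2018) and Banerjee et al. (2026) connect continuous shrinkage with two-group inference, starting from assumptions on the prior. Theorem 5(b) derives the connection from risk alone.

5. Theorem 1 is an elementary consequence of Pearson's (1916) inequality between skewness and kurtosis, written in terms of the variance functions of Morris (1982). Bounds on $|v'|/v$ are known as generalized self-concordance (Bach, 2010; Liu et al., 2024). Our optimal priors have a gap around zero, an idea also found in least favourable priors (Johnstone, 1994) and non-local priors (Johnson and Rossell, 2010).

### 1.4 An intuitive account of the trade-off

The following calculation is heuristic, but it predicts the answer. Take a prior with atoms at $0$ and $h$, whose posterior odds are even at $y_i=t$. Its largest posterior variance is $L=h^2/4$. A signal just below $t$ is missed, at a cost of about $t^2$.

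Below $t$, the posterior probability of a signal is roughly $e^{h(y_i-t)}$. At a null coordinate it enters $R_k$ raised to the power $k$, which gives an expected cost of about $\exp(-kht+k^2h^2/2)$. Setting this equal to $s/p$ yields

$$t=\frac{\ell}{kh}+\frac{kh}2 .$$

This reaches its minimum, $\sqrt{2\ell}$, only when $kh=\sqrt{2\ell}$. Table 1 lists the resulting risks. Theorem 2 shows that they are attainable and that no prior improves on them.

*Table 1: Smallest worst-case risks, to first order, among priors with $L(\pi)\le L$.*

| $L$ | Posterior mean, $R_2$ | Whole posterior, $R_1$ |
|---|---|---|
| $1$ | $s\ell^2/16$ | $s\ell^2/4$ |
| $1\le L=o(\ell)$ | $s\ell^2/(16L)$ | $s\ell^2/(4L)$ |
| $\ell/8$ | $2s\ell$ | $25s\ell/8$ |
| $\ell/2$ or more | $2s\ell$ | $2s\ell$ |

## 2 Steepness of the score function

### 2.1 The exact trade-off

The main result is the following.

**Theorem 2.** *For $k\in\{1,2\}$, put*

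$$t_k(L)=\frac{\ell}{a}+\frac a2,\qquad a=\min\{2k\sqrt L,\ \sqrt{2\ell}\}.$$

*Then, uniformly over $1\le L\le\infty$,*

$$\inf\{R_k(\pi):L(\pi)\le L\}=\{1+o(1)\}\,s\,t_k(L)^2 .\tag{2}$$

*The right side is attained by a proper prior with i.i.d. coordinates. Each coordinate has an atom at zero and otherwise a density proportional to $e^{-b|\theta_i|}\mathbf 1(|\theta_i|\ge h)$.*

*Proof.* See the appendix. □

These optimal priors have exponential tails, so what matters is the descent of the score near the threshold. By Theorem 1(b), that descent must have depth at least $\{1/2-o(1)\}\sqrt{2\ell}$ for a minimax mean, and $\{1-o(1)\}\sqrt{2\ell}$ for a minimax posterior.

Because improper priors are allowed, the theorem also constrains every admissible estimator. Call an estimator *convex-penalized* if it minimizes $\|y-\theta\|^2/2+J(\theta)$ for a fixed proper, lower semicontinuous, convex function $J$.

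**Corollary 3.** *Among admissible convex-penalized estimators, the infimum of the worst-case risk over $s$-sparse vectors is $\{1/16+o(1)\}s\ell^2$. Every admissible estimator with worst-case risk $\{2+o(1)\}s\ell$ has Lipschitz constant at least $\{1/8-o(1)\}\ell$.*

*Proof.* An admissible estimator agrees almost everywhere with the posterior mean under a prior in our sense (Brown, 1971, Theorem 3.1.1). The convex-penalized estimators are exactly the 1-Lipschitz gradients of convex functions (Moreau, 1965). Both lower bounds therefore follow from (2).

Conversely, every posterior mean is the gradient of a convex function, so the rule attaining (2) at $L=1$ is convex-penalized. It is the unique Bayes rule for a proper prior and has finite Bayes risk, so it is admissible. □

Any two of convexity, admissibility and rate-optimality can therefore be had, but not all three.

### 2.2 The position of the horseshoe

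Under the horseshoe prior, $(\theta_i\mid\lambda_i)\sim N(0,\lambda_i^2)$ and $(\lambda_i\mid\tau)\sim C^+(0,\tau)$, independently over $i$.

**Theorem 4.** *For $\tau=s/p$, the horseshoe prior has*

$$R_1(\pi)=\{2+o(1)\}s\ell,\qquad L(\pi)=\{1/2+o(1)\}\ell .$$

*Every prior with the first property has $L(\pi)\ge\{1/2-o(1)\}\ell$.*

*Proof.* See the appendix. □

The risk statement is essentially known (van der Pas et al., 2014; Ghosh and Chakrabarti, 2017). The new point is that no equally accurate posterior has a mean that is less sensitive to the data, to first order. Other priors may share this property.

## 3 Separation of signals from noise

### 3.1 Shrinkage weights as inclusion probabilities

Carvalho et al. (2010) found numerically that horseshoe weights are close to the inclusion probabilities of a discrete mixture. We now show why.

Let the $\theta_i$ be independent $N(0,\lambda_i^2)$ given the scales, and put $\kappa_i=1/(1+\lambda_i^2)$. Then $\hat\theta_i=E(1-\kappa_i\mid y)\,y_i$. Fix the other observations $y_{-i}$, and suppose that the weight $E(1-\kappa_i\mid y)$ equals $1/2$ at $y_i=t_i>0$. Define

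$$\Delta_i=\sup_{y_i}\left[\ \left|E(1-\kappa_i\mid y)-\frac1{1+e^{(t_i^2-y_i^2)/2}}\right|+E\{\kappa_i(1-\kappa_i)\mid y\}\right].$$

The fraction is the inclusion probability under an atom at zero and a flat slab, with even odds at $t_i$. The last term is small only if the posterior of $\kappa_i$ is concentrated near $0$ and $1$.

**Theorem 5.** *(a) For the horseshoe with any proper prior on $\tau$, and any $y_{-i}$ for which $t_i$ exists, $\Delta_i\le C/t_i^2$.*

*(b) Let the $\lambda_i$ be i.i.d. from any distribution, which may depend on $p$ and $s$. If $R_1(\pi)\le\{2+o(1)\}s\ell$, then $t_i$ exists for large $\ell$, $t_i^2/(2\ell)\to1$, and $\Delta_i\to0$.*

*Proof.* See the appendix. □

### 3.2 Spectral gap bounds

One might hope that a cleverly chosen continuous prior could be accurate without having separated modes. To measure separation, let $P(y)$ be the least constant such that

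$$\operatorname{var}\{f(\theta)\mid y\}\le P(y)\,E\{\|\nabla f(\theta)\|^2\mid y\}$$

for all bounded, continuously differentiable $f$. This is the Poincaré constant. For a smooth posterior it is the inverse spectral gap of the Langevin diffusion.

**Theorem 6.** *For $k\in\{1,2\}$, all $P\ge4$ and all $\ell$ above a universal constant,*

$$\inf\Big\{R_k(\pi):\sup_yP(y)\le P\Big\}\ \asymp\ s\ell+s\left(\frac{p}{sP^k}\right)^{1/(2k+1)},\tag{3}$$

*with universal constants. The lower bound holds even if we require only that $P(y)\le P$ with probability at least $1/2$ under each $s$-sparse $\theta$.*

*Proof.* See the appendix. □

With a bounded Poincaré constant, the best posterior mean has risk of order $s^{4/5}p^{1/5}$. The minimax rate requires

$$P\gtrsim (p/s)^{1/2}\ell^{-5/2}\ \text{ for the mean},\qquad P\gtrsim (p/s)\,\ell^{-3}\ \text{ for the posterior}.$$

Both orders are attainable. Thus a monotone score costs a logarithm, while a posterior free of bottlenecks costs a power of $p/s$.

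## 4 Example: linear regression

The lower bounds extend to correlated predictors. Let $y\sim N(\theta,I_n)$ with $\theta=X\beta$, where $X$ has $p$ columns $x_i$ of unit length. Define $L(\pi)$, $P(y)$ and $R_k$ from the posterior of $\theta$, taking suprema in $R_k$ over $s$-sparse $\beta$. Let $\gamma=\max_{|S|=s}\|X_S\|^2$, where $\|\cdot\|$ is the operator norm.

**Theorem 7.** *For every such design, the lower bounds in (2) and (3) hold for $\gamma R_k$, with $p/s$ replaced throughout by $p/(s\|X\|^2)$.*

*Proof.* The appendix proves both lower bounds in this generality. □

For a normalized Gaussian design with $s\log p=o(n)$, we have $\gamma\to1$ and $p/\|X\|^2\asymp\min(n,p)$ with high probability. The bounds then hold with $\min(n,p)$ in place of $p$.

## 5 Final Remarks

The horseshoe was designed to have a redescending score and a shrinkage coefficient concentrated near two extremes. The results above show that both features are forced by accuracy: the first for every prior, and the second within i.i.d. scale mixtures.

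Three limitations should be noted. First, the noise variance is known. Second, the optimal priors depend on $s$, although the lower bounds also cover priors that learn it. The prior built in Theorem 2 for $s=1$ achieves the right side of (2) for every $s$, with $\log p$ in place of $\ell$. We have not determined the exact price of full adaptation. Third, Theorem 6 concerns diffusive moves in $\theta$. It does not rule out fast samplers that jump across the bottleneck or reparametrize it.

## A Proofs

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and let $Z\sim N(0,1)$. Throughout, $\ell$ is sufficiently large.

### Proof of Theorem 1

If $\nu$ is a point mass there is nothing to prove, so assume $v>0$. Let $U=\xi-\delta(z)$ under $Q_z$. Then $v'=EU^3$ and $v''=EU^4-3v^2$. Expanding $E(U^2-v-Uv'/v)^2\ge0$ gives $v''\ge v'^2/v-2v^2$.

Define $V$ on the range of $\delta$ by $V\{\delta(z)\}=v(z)$. Then

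$$V'=v'/v,\qquad V''=(vv''-v'^2)/v^3\ge-2 .$$

Fix $z_0$ and put $\mu_0=\delta(z_0)$. Taylor's theorem gives

$$V(\mu)\ge V(\mu_0)+V'(\mu_0)(\mu-\mu_0)-(\mu-\mu_0)^2=(\mu-\mu_-)(\mu_+-\mu),\tag{4}$$

where $\mu_-<\mu_0<\mu_+$ and $D=\mu_+-\mu_-$ satisfies $D^2=4V(\mu_0)+V'(\mu_0)^2$.

The range of $\delta$ contains $(\mu_-,\mu_+)$. Otherwise $\delta$ would converge, as $z\to\infty$ or $z\to-\infty$, to a point of that interval, while (4) kept its derivative bounded away from zero.

At the midpoint, (4) gives $D^2/4\le L$, which is (1). For two points a distance $h$ apart with probabilities $1-q$ and $q$, we have $v=h^2q(1-q)$ and $v'=hv(1-2q)$. This gives equality when $h=2\sqrt L$.

For (b), we may assume $D>3$. By (4), $\delta$ rises from $\mu_-+1/2$ to $\mu_+-1/2$ over an interval of length

$$\int \frac{d\mu}{V(\mu)}\le\frac2D\log(2D-1)\le2 .$$

Hence $z-\delta(z)$ falls by at least $D-3\ge2\sqrt{v(z_0)}-3$. □

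### A reduction to one dimension

We prove the lower bounds in the setting of §4, with $\ell=\log\{p/(s\|X\|^2)\}$. The normal means model is the case $X=I$. Fix $k$ and $M>0$, and put $\rho=\gamma R_k/s$, which we may assume finite.

Draw a uniform set $T$ of $s-1$ indices and a uniform index $i\notin T$. Put $\theta_T=M\sum_{j\in T}x_j$. The component $y_\perp$ of $y$ orthogonal to $x_i$ has the same law under the means $\theta_T$ and $\theta_T+Mx_i$. The coordinate $z=x_i^\top(y-\theta_T)$ is independent of $y_\perp$, and is $N(0,1)$ or $N(M,1)$ respectively.

Given $(T,i,y_\perp)$, the posterior of $\xi=x_i^\top(\theta'-\theta_T)$ is an exponential family $Q_z$. Its variance is at most $L(\pi)$, and its Poincaré constant is at most $P(y)$. Define its conditional risk by

$$A(u)=E_Z\big[\{\delta(u+Z)-u\}^2+\mathbf 1(k=1)\,v(u+Z)\big].$$

For any vector $d$, we have $\sum_j(x_j^\top d)^2\le\|X\|^2\|d\|^2$, and $\sum_{j\in S}(x_j^\top d)^2\le\gamma\|d\|^2$ when $|S|=s$. Apply the first inequality to the estimation error under $\theta_T$. Apply the second under $\theta_T+Mx_i$, noting that $i$ is uniform on $S=T\cup\{i\}$ given $S$. Since $\gamma\ge1$ and $p-s+1\ge p/2$, this gives

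$$E\,A(0)\le2\rho e^{-\ell},\qquad E\,A(M)\le\rho .\tag{5}$$

### Proof of Theorem 2

*Lower bound.* Put $h=2\sqrt L$, $\ell'=\ell-3\log\ell$ and $\epsilon=e^{-\ell'}$. Let

$$a=\min(kh,\sqrt{2\ell'}),\qquad t=\ell'/a+a/2,\qquad M=t-\sqrt t .$$

Since $t_k(L)=\min_{0<u\le kh}(\ell/u+u/2)$, we have $(\ell'/\ell)t_k(L)\le t\le t_k(L)\le\ell$. Also $2\le a\le t$.

We may assume $\rho\le\ell^2$. By (5), $A(0)\le\epsilon$ with probability at least $1-2/\ell$. We claim that on this event

$$\delta(t)\le C\sqrt t .\tag{6}$$

As $\delta$ is non-decreasing and $E\delta(Z)^2\le\epsilon$, we have $|\delta(0)|\le\sqrt{2\epsilon}$. Put $F(z)=\delta(z)-\delta(0)=\int_0^zv$. If $k=2$, use $\delta(a)\le\{\epsilon/\Phi(-a)\}^{1/2}$. If $k=1$, use $\phi(a)F(a)\le Ev(Z)\le\epsilon$. In both cases,

$$F(a)\le C\sqrt a\,\exp\{(a^2/2-\ell')/k\}.\tag{7}$$

If $a=\sqrt{2\ell'}$, then $t=a$ and (6) follows. Otherwise $a=kh$, so $h(t-a)=(\ell'-a^2/2)/k$. By Theorem 1(a), $e^{-hz}v(z)$ is non-increasing. Therefore

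$$F(t)\le\frac{e^{ht}-1}{e^{ha}-1}F(a)\le2e^{h(t-a)}F(a),$$

and (7) again gives (6).

By (6) and monotonicity,

$$A(M)\ge\Phi(\sqrt t)\,(M-C\sqrt t)^2=\{1-o(1)\}t^2$$

on the same event. The second inequality in (5) now gives $\rho\ge\{1-o(1)\}t_k(L)^2$. The error terms are uniform in $L$ because $t\ge\sqrt{2\ell'}$.

*Construction.* The function $t_k$ is constant beyond $\ell/(2k^2)$, so assume $1\le L\le\ell/(2k^2)$. Now set

$$K=\ell^{1/4},\qquad h=2\sqrt L-3/K,\qquad a=kh,\qquad t=\frac{\ell+\log\ell}{a}+\frac a2,\qquad b=t+K-h .$$

Then $1\le h\le a\le\sqrt{2\ell}\le t$ and $ht\ge\ell/2$. Also $t/t_k(L)\to1$ uniformly in $L$. Use the prior in the theorem, with its atom chosen so that $\{0\}$ and $[h,\infty)$ have equal posterior probability at $y=t$. It suffices to study one coordinate, and by symmetry we take $y\ge0$.

Put $x=y-t-K$, $H(x)=\phi(x)/\Phi(x)$ and $G(x)=x+H(x)$. Given $\theta'\ge h$, the variable $\theta'-h$ is $N(x,1)$ restricted to $[0,\infty)$. It has mean $G$, variance $1-HG$ and second moment $1+xG$. Write $\mu=h+G(x)$.

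Direct integration shows that the posterior odds of $[h,\infty)$ against $\{0\}$ are

$$r(y)=e^{h(y-t)}H(-K)/H(x).$$

Let $q=r(y)/\{1+r(y)\}$. Since $H$ is decreasing,

$$q\le e^{h(y-t)},\qquad 1-q\le e^{-h(y-t)}.\tag{8}$$

The negative half of the slab has posterior probability at most $(1-q)r(-y)\le(1-q)e^{-\ell/2}$. Its conditional mean lies in $[-\mu,0]$, and its conditional variance is at most one. Taking the second moment about $q\mu$ gives

$$\operatorname{var}(\theta\mid y)\le(1-HG)+(1-q)(q+5e^{-\ell/2})\mu^2 .\tag{9}$$

*The variance bound.* Suppose first that $y\le t+K/2$. The truncated normal is then stochastically smaller than an exponential variable with rate $K/2$. Its mean is at most $2/K$, and its second moment is at most $8/K^2$. So (9) is at most

$$\frac8{K^2}+\Big(\frac14+5e^{-\ell/2}\Big)\Big(2\sqrt L-\frac1K\Big)^2\le L-\frac{\sqrt L}K+\frac9{K^2}+20Le^{-\ell/2}\le L .$$

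Now suppose $u=y-t\ge K/2$. The second-moment bound at $x=-K/2$ gives $G(-K/2)\ge1/K$. Thus $1/K\le G(x)\le1+x_+\le u$. Since $H(-K)\ge K$,

$$1-q\le e^{-hu}H(x)/K\le e^{-hu}HG .$$

The last term in (9) is therefore at most $2(h+u)^2e^{-hu}HG\le HG$, and the variance is at most one. This proves $L(\pi)\le L$, including the case $L=1$.

*Risk at a signal.* The quantity $\mu-y=h-t-K+H(x)$ is decreasing in $y$. It is at most $h+1$ at $y=0$, and it exceeds $-(t+K)$. Hence $|\mu-y|\le t+K$.

The atom is also within $t+K$ of $y$ unless $y>t+K$. In that case (8) gives $(1-q)y^2\le e^{-K}(t+K)^2$. The negative slab contributes at most $Ce^{-\ell/2}t^2$ to the posterior second moment about $y$. Altogether,

$$\sup_yE\{(\theta'-y)^2\mid y\}\le\{1+o(1)\}t^2 .$$

By Minkowski's inequality, each coordinate contributes at most $\{1+o(1)\}t^2$ to either risk, whatever its true value.

*Risk at zero.* We have $0\le\hat\theta(y)\le q\mu$ and $E(\theta'^2\mid y)\le2q(1+\mu^2)$. By (8), a null coordinate contributes to $R_k$ at most

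$$C\,E\{(t+|Z|)^2e^{a(|Z|-t)}\}\le Ct^2e^{-at+a^2/2}=Ct^2e^{-\ell}/\ell .$$

All null coordinates together contribute $O(st^2/\ell)$, which completes the proof. □

### Proof of Theorem 4

Consider one coordinate. Put $w=1-\kappa$ and $x=y^2/2$. Then $(\theta\mid w,y)\sim N(wy,w)$, and the posterior density of $w$ is proportional to $e^{wx}f_\tau(w)$, where

$$f_\tau(w)=\frac{\tau}{\pi\sqrt w\,\{\tau^2(1-w)+w\}},\qquad0<w<1 .\tag{10}$$

The integral of $f_\tau$ is the prior mean of $\sqrt\kappa$. For $\tau=e^{-\ell}$ it lies in $[c,1]$, and $f_\tau\ge\tau/\pi$.

For $x\ge1$, the normalizing constant is thus at least $\tau e^x/(5x)$. It follows that

$$\Pr(\kappa x>u\mid y)\le e^{D-u},\qquad D=\ell+\log(5x).$$

So $\kappa x$ has posterior root mean square at most $D+2$. Since $|\kappa x-D/2|\le D/2+(\kappa x-D)_+$, its standard deviation is at most $D/2+2$. For $x\ge\ell$ we have $(D+4)/\sqrt x\le\{1+o(1)\}\sqrt\ell$ uniformly, and therefore

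$$E(\kappa^2y^2\mid y)\le\{2+o(1)\}\ell,\qquad\operatorname{var}(\kappa y\mid y)\le\{1/2+o(1)\}\ell .$$

For $x\le\ell$, both bounds follow from $0\le\kappa\le1$.

Now $\operatorname{var}(\theta\mid y)\le1+\operatorname{var}(\kappa y\mid y)$, which bounds $L(\pi)$. Also $E\{(\theta'-y)^2\mid y\}\le1+E(\kappa^2y^2\mid y)$, so each signal costs at most $\{2+o(1)\}\ell$.

For null coordinates, $wf_\tau(w)\le\tau/(\pi\sqrt w)$ gives

$$E(\theta'^2\mid y)\le(1+y^2)E(w\mid y)\le\min\{1+y^2,\ C\tau e^{y^2/2}\}.$$

Splitting at $y^2=2\ell$ shows that the null expectation is at most $C\tau\sqrt\ell$. The total over null coordinates is $o(s\ell)$. All the lower bounds follow from Theorem 2. □

### Proof of Theorem 5

Given $y_{-i}$, the posterior of $w=1-\kappa_i$ is proportional to $e^{wx}\nu(dw)$, where $x=y_i^2/2$. Put

$$\omega(x)=E(w\mid y),\qquad B(x)=E(w^2\mid y)/\omega(x).$$

Then $B$ is the mean of the law proportional to $we^{wx}\nu(dw)$. It is therefore non-decreasing and at most one. Moreover,

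$$\omega'=\omega(B-\omega),\qquad E\{\kappa_i(1-\kappa_i)\mid y\}=\omega(1-B).\tag{11}$$

Let $x_*=t_i^2/2$ and $\eta=1-B(x_*/2)$. We first show that

$$\Delta_i\le C(\eta+e^{-x_*/4}).\tag{12}$$

We may assume $\eta\le1/4$. Write $\omega_0(x)=(1+e^{x_*-x})^{-1}$, and consider three ranges.

- For $x\ge x_*$, the difference $d=1/\omega-1/\omega_0$ satisfies $d(x_*)=0$ and $d'=-d+(1-B)/\omega$. Hence $|\omega-\omega_0|\le d\le2\eta$.
- For $x_*/2\le x\le x_*$, the derivative of $\log\{\omega/(1-\omega)\}$ lies in $[1-2\eta,1]$. With $u=x_*-x$, this gives $|\omega-\omega_0|\le2\eta ue^{-u/2}\le2\eta$.
- The same derivative bound gives $\omega(x_*/2)\le e^{-x_*/4}$. So both $\omega$ and $\omega_0$ are at most $e^{-x_*/4}$ for $x\le x_*/2$.

Together with (11), these bounds prove (12).

For (a), $\nu$ is a mixture of the densities (10), and $w^{3/2}f_\tau(w)$ is increasing for every $\tau>0$. The law defining $B$ is thus stochastically larger than the law proportional to $w^{-1/2}e^{wx}$ on $(0,1)$. Hence $1-B(x)\le C/x$, and (12) gives the result.

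For (b), the risk at $\theta=0$ is at least $p\,\omega(0)$, so $\omega(0)\le3\ell e^{-\ell}$. Fix $\epsilon\in(0,1)$ and put $x_1=(1+\epsilon)\ell$. Take $s$ signals of size $\sqrt{(2+\epsilon)\ell}$. For each of them, $\hat\theta_i\le2\sqrt\ell\,\omega(x_1)$ with probability tending to one. The risk assumption therefore forces

$$\omega(x_1)\ge(\sqrt{2+\epsilon}-\sqrt2)/2-o(1).$$

Since $(\log\omega)'\le B$, we obtain $\int_0^{x_1}(1-B)\le\epsilon\ell+o(\ell)$. Monotonicity gives $1-B(\ell/3)\le3\epsilon+o(1)$. As $\epsilon$ is arbitrary, $B(\ell/3)\to1$.

By (11), $(\log\omega)'\ge1/4$ beyond $x_1$ for as long as $\omega\le1/2$. Thus $x_*$ exists and is at most $x_1+O_\epsilon(1)$. On the other hand, $(\log\omega)'\le1$ gives $x_*\ge\ell-o(\ell)$. Hence $x_*/\ell\to1$ and $\eta\to0$, and (12) completes the proof. □

### Proof of Theorem 6

*Lower bound.* Theorem 2 with $L=\infty$ gives $\rho\ge\ell$, which supplies the first term in (3). Put $t=\sqrt\rho$, $M=100t$ and $\epsilon=16\rho e^{-\ell}$. It remains to prove

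$$Pt^4\epsilon^{1/k}\ge c,\tag{13}$$

because this rearranges to $\rho^{2k+1}\ge ce^\ell/P^k$. If $t^2\epsilon^{1/k}>1/6$, then (13) is immediate, so assume otherwise.

By (5), with probability at least $3/4$ we have both $A(0)\le\epsilon$ and $A(M)\le8t^2$. Under the mean $\theta_T+Mx_i$, the event $|z-M|\le2$ is independent of this one and has probability above $0.95$. Their intersection has probability above $1/2$. We can therefore fix an outcome in it at which $P(y)\le P$.

Monotonicity and $A(0)\le\epsilon$ give $|\delta|\le3\sqrt\epsilon\le3$ on $[-1,1]$. There is also a point $z_0\in[-1,1]$ with $v_0=v(z_0)\le3\epsilon^{1/k}$. This follows from the mean value theorem when $k=2$, and from $Ev(Z)\le\epsilon$ when $k=1$.

Let $\zeta=\xi-\delta(z_0)$, and set

$$q_0=Q_z(\zeta\le1/t),\qquad q_1=Q_z(1/t<\zeta<2/t),\qquad q_2=Q_z(\zeta\ge2/t).$$

Chebyshev's inequality gives $Q_{z_0}(|\zeta|>1/t)\le t^2v_0\le1/2$. Since $0\le z-z_0\le103t$, the ratio $dQ_z/dQ_{z_0}$ varies by at most a constant factor on $|\zeta|\le2/t$. Hence $q_0>0$ and $q_1\le Ct^2v_0q_0$.

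Next, monotonicity and $A(M)\le8t^2$ give

$$\delta(z-1)\ge\delta(M-3)\ge M-t\sqrt{8/\Phi(-3)}\ge23 .$$

So $\zeta$ has mean at least $20$ under $Q_{z-1}$. Tilting once more and using Jensen's inequality gives $1-q_2\le e^{2-20}<1/2$.

Take a smooth $f$ that is zero for $\zeta\le1/t$ and one for $\zeta\ge2/t$, with $|f'|\le2t$. Then

$$q_0/2\le q_0q_2\le\operatorname{var}f\le4Pt^2q_1\le CPt^4v_0q_0,$$

which proves (13).

*Construction.* We may assume $P\le p/s$. For $t^2\ge16\ell$, let the coordinates be i.i.d., with law proportional to a unit atom at zero plus the log-concave density

$$g(\theta)=\frac{20}P\min\{t^{-1}e^{-t|\theta|},\ e^{-2t|\theta|}\}.$$

The two expressions meet at $\theta_1=(\log t)/t$. Put $g_0=g(0)=20/(Pt)$.

The Poincaré constant of a product measure is the largest of those of its factors. So consider one coordinate, with $y\ge0$. Put

$$F(\theta)=g(\theta)e^{y\theta-\theta^2/2},\qquad N=\int F,\qquad \bar F=F/N,\qquad q=\frac1{1+N}.$$

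The posterior gives probability $q$ to zero and $1-q$ to the density $\bar F$. Let $\theta_*\ge0$ be the mode of $\bar F$.

*The Poincaré constant.* Since $e^{\theta^2/2}\bar F$ is log-concave, $\bar F$ has Poincaré constant at most one (Brascamp and Lieb, 1976). The posterior variance of a function $f$ is

$$(1-q)\operatorname{var}_{\bar F}f+q(1-q)\{E_{\bar F}f-f(0)\}^2 .$$

Let $S(\theta)$ be the $\bar F$-mass beyond $\theta$, on the side away from zero. Then $E_{\bar F}f-f(0)=\int\operatorname{sign}(\theta)f'(\theta)S(\theta)\,d\theta$. The Cauchy–Schwarz inequality gives $P(y)\le1+q\int S^2/\bar F$.

Outside $[0,\theta_*]$, strong log-concavity gives $S\le\sqrt{\pi/2}\,\bar F$. Hence

$$P(y)\le1+\frac\pi2+\frac N{1+N}\int_0^{\theta_*}\frac{d\theta}{F(\theta)} .\tag{14}$$

If $y\le3t/2$, then $\theta_*\le\theta_1$, $\max F\le g_0\sqrt t$ and $N\le g_0\sqrt t\,(\theta_1+3/t)$. Also $F\ge g_0$ on $[0,\theta_*]$. The last term of (14) is at most $\sqrt t\,\theta_1(\theta_1+3/t)\le1$.

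If $y>3t/2$, then $F(\theta)\ge g_0e^{t\theta/4}$ on $[0,\theta_1]$. This interval contributes at most $P/5$ to the integral. If in addition $\theta_*>\theta_1$, then $y-2t>\theta_1$, and so

$$F(\theta)\ge(20/P)\,e^{(\theta-\theta_1)^2/2}\quad\text{on }[\theta_1,\theta_*].$$

This interval contributes at most $0.07P$. In every case, $P(y)\le1+\pi/2+0.27P\le P$.

*Risk.* The mode satisfies $|\theta_*-y|\le2t$, and strong log-concavity gives $E_{\bar F}(\theta-\theta_*)^2\le1$. For $y\ge4t$ we have $N\ge g_0e^{y^2/8}$. Since $1/g_0\le te^{t^2/16}$, it follows that $qy^2\le C$ in this range. Thus $E\{(\theta'-y)^2\mid y\}\le Ct^2$ for all $y$, and each signal costs at most $Ct^2$.

For $|y|\le t/2$,

$$E(\theta'^2\mid y)\le g_0\int\theta^2e^{-t|\theta|/2}\,d\theta=\frac{640}{Pt^4}.$$

Integrating the posterior variance from zero gives $|\hat\theta(y)|\le C|y|/(Pt^4)$ on the same range. At a null coordinate, the range $|y|>t/2$ contributes at most $Ct^2e^{-t^2/8}\le Ct^2s/p$. Therefore

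$$R_k\le C\{st^2+p\,(Pt^4)^{-k}\}.$$

Taking $t^2=16\ell+\{p/(sP^k)\}^{1/(2k+1)}$ proves (3). □
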